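# Accelerating Frank Wolfe on Every Compact Convex Set: $\tilde{\mathcal O}(\sqrt d)$ Subproblems per Gradient for Smooth Convex Losses with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient sliding matches the gradient complexity of Nesterov's method without projections, but may solve order $k$ Frank Wolfe (FW) subproblems for its $k$th gradient. ExtraFW solves two per iteration, but is known to accelerate only on special constraints. This work shows that $\tilde{\mathcal O}(\sqrt d)$ subproblems per gradient suffice, on average, on every compact convex set in $\mathbb R^d$. The objective is assumed convex on $\mathbb R^d$, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, which covers logistic regression and matrix completion. For a set of diameter $D$, let $\kappa=\sqrt{(LD^2+MD^3)/\epsilon}$. A randomized method, termed ReflectFW, returns a certified feasible $\epsilon$-solution using, in expectation, $\mathcal O(\kappa)$ gradients and $\tilde{\mathcal O}(\sqrt d\,\kappa)$ subproblems. The gradient bound contains neither the dimension nor a logarithm. The method stores a constant number of vectors. It needs $D$ but not $L$ or $M$, and it evaluates some gradients outside the set. For methods that output convex combinations of subproblem solutions, the factor $\sqrt d$ cannot be lowered uniformly in $\epsilon$. On polytopes, after a warm start, $d$ can be replaced by $s+2$, where $s$ is a known bound on the dimension of the face exposed by the optimal gradient.

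## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is convex and compact. Let $x^*$ be a minimizer and $f^*=f(x^*)$. Nesterov's accelerated gradient (NAG) reaches error $\epsilon$ with $\mathcal O(\sqrt{LD^2/\epsilon})$ gradients and projections (Nesterov, 2004). The FW algorithm (Frank and Wolfe, 1956; Jaggi, 2013) replaces each projection by a linear subproblem, and needs $\mathcal O(LD^2/\epsilon)$ iterations.

Li et al. (2020) asked whether extra subproblems can recover the rate of NAG. Their ExtraFW does so on certain norm balls, where consecutive subproblems have nearly equal solutions. That property fails as soon as $x^*$ lies inside a face of positive dimension, as it does for a matrix of rank two on the nuclear norm ball. This work asks how many subproblems per gradient are needed when nothing is assumed about the constraint.

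*Faster rates from the geometry of $\mathcal X$.* Improved rates are known on strongly convex sets for strongly convex objectives (Garber and Hazan, 2015; Pokutta, 2026b), on polytopes under error bounds (Wirth et al., 2024), and under local dual sharpness (Pokutta, 2026a). Garber (2025) matches the gradient count of NAG on polytopes that satisfy a complementarity condition. After a burn-in, his number of subproblems per gradient is proportional to the face dimension and to a condition number of the face, and an active set is stored. His method for the nuclear norm ball uses low-rank projections.

*Methods for arbitrary sets.* Conditional gradient sliding (CGS) uses $\mathcal O(\sqrt{LD^2/\epsilon})$ gradients and $\mathcal O(LD^2/\epsilon)$ subproblems (Lan and Zhou, 2016). The second count is optimal when $\epsilon\gtrsim LD^2/d$ (Jaggi, 2013; Lan, 2013), but that lower bound does not extend to smaller $\epsilon$. One can instead compute each projection of NAG by cutting planes, with $\tilde{\mathcal O}(d)$ subproblems. Halbey et al. (2026) apply cutting planes to the whole problem and need $\tilde{\mathcal O}(d)$ gradients and $\tilde{\mathcal O}(d^2)$ subproblems.

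The table compares these guarantees when $MD=\mathcal O(L)$, for instance for quadratics. Only the last row needs a Lipschitz Hessian.

| Method, arbitrary $\mathcal X$ | Gradients | Subproblems | Stored vectors |
|---|---|---|---|
| FW, ExtraFW | $\mathcal O(\kappa^2)$ | $\mathcal O(\kappa^2)$ | $\mathcal O(1)$ |
| CGS | $\mathcal O(\kappa)$ | $\mathcal O(\kappa^2)$ | $\mathcal O(1)$ |
| NAG with cutting planes | $\mathcal O(\kappa)$ | $\tilde{\mathcal O}(d\kappa)$ | order $d$ or more |
| Halbey et al. (2026) | $\tilde{\mathcal O}(d)$ | $\tilde{\mathcal O}(d^2)$ | all oracle answers |
| **ReflectFW** (in expectation) | $\mathcal O(\kappa)$ | $\tilde{\mathcal O}(\sqrt d\,\kappa)$ | $\mathcal O(1)$ |

The contributions, all for convex objectives with Lipschitz gradient and Hessian on $\mathbb R^d$, are as follows.

- ReflectFW attains the last row on every compact convex set (Theorem 1). When $MD=\mathcal O(L)$, it improves on CGS, up to logarithms, throughout the range $\epsilon\ll LD^2/d$ left open by the lower bound. For $\sqrt d\ll\kappa\ll d$, it also uses fewer subproblems than both cutting-plane methods.
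- The factor $\sqrt d$ is the smallest that can hold for all $\epsilon$, among methods that output convex combinations of subproblem solutions.
- On polytopes, given a warm start and a bound on the dimension of the exposed face, the ambient dimension enters only through logarithms (Theorem 2). No active set or condition number of the face is involved.

The main new device is a reflection that lets one gradient serve many FW steps, while preserving volume and nearly preserving the value of a model of $f$.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $q_\pm=\max\{\pm q,0\}$. The symbol $\mathcal O$ hides absolute constants only, and $\tilde{\mathcal O}$ also hides logarithms.

## 2 Preliminaries

**Assumption 1.** (Smooth convex objective.) The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** (Lipschitz Hessian.) The Hessian $\nabla^2f$ exists and is $M$-Lipschitz on $\mathbb R^d$.

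**Assumption 3.** (Constraint set.) The set $\mathcal X$ is convex and compact, and an upper bound $D$ on its diameter is known.

**Definition 1.** (FO.) The first-order oracle returns $\nabla f(x)$ for $x\in\mathbb R^d$.

**Definition 2.** (LMO.) The linear minimization oracle returns $v(p)\in\arg\min_{u\in\mathcal X}\langle p,u\rangle$ for $p\in\mathbb R^d$.

Ties are broken lexicographically to fix ideas. Appendix A.4 shows that the rule is immaterial. Function values are never queried, and computations on real scalars are taken to be exact.

**ExtraFW recap.** ExtraFW calls the LMO at a weighted sum of gradients and moves toward the answer. The same weighted sum defines a linear lower bound on $f$. Each step can add a discretization error to the gap between $f$ and this bound. On general sets these errors add up to an $\mathcal O(1/k)$ rate.

## 3 ReflectFW

### 3.1 Algorithm Design

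ReflectFW keeps the gradient sum and the FW step. It makes two changes. Gradients are supplied by a model that is rarely refreshed, and step lengths are random.

The method works in rounds. A round receives $x_0\in\mathcal X$, a bound $\Delta\ge f(x_0)-f^*$, and a trial curvature $K\ge8\Delta/D^2$. It tries to halve $\Delta$. With a dimension parameter $m$, equal to $d$ unless stated otherwise, set
$$r=\sqrt{8\Delta/K}\le D,\qquad N=\lceil10^4D/r\rceil,\qquad B=\Delta+D\|\nabla f(x_0)\|+KD^2,$$
$$Q=10^4dB/\Delta,\qquad b=60m\ln Q,\qquad\beta=b/\Delta,\qquad n=N\lceil\sqrt b\,\rceil.$$

**The model.** The state consists of an iterate $x$, an anchor $w$, an auxiliary vector $a$, an LMO input $p$, and a clock $t\in[0,10]$. The clock is divided into blocks $[j/N,(j+1)/N)$, and the anchor is constant on each block. In block $j$, define
$$\theta=Nt-j-\tfrac12,\qquad c=\frac{\theta}{\sqrt{1-\theta^2}},\qquad e=x-w,\qquad E=\frac K2\big(\|e\|^2+\|a\|^2\big).$$
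The model gradient and the switching signal are
$$g=\nabla f(w)+K(e-ca),\qquad q=\langle g,x-v(p)\rangle-\Delta/10.\tag2$$
The iterate $x$ starts from a small random perturbation of $x_0$. A feasible copy $z$ takes the same steps from $x_0$ itself.

> **Algorithm 1: Round$(x_0,\Delta,K)$**
>
> 1. Let $\gamma_0=\max_{u\in\mathcal X}\langle\nabla f(x_0),x_0-u\rangle$. If $\gamma_0\le\Delta/2$, return $(x_0,\gamma_0)$. Otherwise set $t_0=\Delta/(10\gamma_0)$.
> 2. Draw independent $\zeta_1,\dots,\zeta_4\sim\mathcal N(0,I_d)$, and abort if some $\|\zeta_i\|>10\sqrt d$. Set $t=\tau=0$, $z=x_0$, and
> $$x=x_0+\tfrac DQ\zeta_1,\quad w=x_0+\tfrac DQ\zeta_2,\quad a=\tfrac DQ\zeta_3,\quad p=t_0\nabla f(x_0)+\tfrac B{DQ}\zeta_4.$$
> 3. Alternate the following phases, starting with a dual one. Each phase draws a fresh $\xi\sim\mathrm{Exp}(1)$. Variables that are not mentioned stay fixed.
>    - *Dual phase.* Advance $t$, with $dp/dt=g$. At each block end, **reflect** $w\leftarrow2x-w$ and call the FO at $w$. Switch when $\beta\int q_+\,dt$ over this phase reaches $\xi$.
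>    - *Primal phase.* Let $v=v(p)$. Advance $\tau$, with
>    $$dx/d\tau=v-x,\qquad dz/d\tau=v-z,\qquad da/d\tau=-c\,(v-x).$$
>    Switch when $\beta\int q_-\,d\tau$ over this phase reaches $\xi$.
> 4. Abort as soon as $E=4\Delta$ or $\tau=40$. When $t=10$, return $(\bar x,\gamma)$ as defined in (3) and (4).

Let $w_j$ be the anchor of block $j$, and let $\bar z_j$ be the average of $z$ over that block with respect to $t$. With sums over $j=0,\dots,10N-1$, the output is
$$\bar x=\frac{t_0x_0+\frac1N\sum_j\bar z_j}{t_0+10},\tag3$$
$$\gamma=\frac1{t_0+10}\max_{u\in\mathcal X}\Big\{t_0\langle\nabla f(x_0),x_0-u\rangle+\frac1N\sum_j\big[\langle\nabla f(\bar z_j),\bar z_j-w_j\rangle+\langle\nabla f(w_j),w_j-u\rangle\big]\Big\}.\tag4$$
A round *succeeds* if it returns $\gamma\le\Delta/2$.

> **Algorithm 2: ReflectFW**
>
> 1. From any $y\in\mathcal X$, set $x_0=v(\nabla f(y))$ and $\Delta=\max_{u\in\mathcal X}\langle\nabla f(x_0),x_0-u\rangle$.
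> 2. While $\Delta>\epsilon$: run Round$(x_0,\Delta,K)$ with $K=2^i\cdot8\Delta/D^2$ for $i=0,1,\dots$ until one succeeds. Then replace $x_0$ by its output and halve $\Delta$.
> 3. Return $x_0$.

A primal phase of length $\sigma$ is an ordinary FW step of size $1-e^{-\sigma}$. Its length is found from a few inner products, without calling the FO. Dual phases are simulated exactly with LMO calls, as described in Appendix A.2. Formulas (3) and (4) need only running sums, so a constant number of vectors is stored.

**Why reflect.** Define
$$U=f(w)+\langle\nabla f(w),x-w\rangle+E,\qquad\Pi=\theta e+\sqrt{1-\theta^2}\,a.$$
The next lemma contains the three properties for which the model was designed.

**Lemma 1.** *Under Assumptions 1–3, the following hold during a round.*

1. *In a primal phase, $dU=\langle g,dx\rangle$.*
2. *The vector $\Pi$ is unchanged by primal phases and reflections, and $\|\Pi\|\le r$. In a dual phase, $g=\nabla f(w)+\frac KN\frac{d\Pi}{dt}$.*
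3. *A reflection preserves $E$ and changes $U$ by at most $\frac23Mr^3$.*

Part 2 says that the extra term in $g$ integrates to a bounded vector, however many FW steps are taken. Part 3 says that refreshing the gradient costs only a third-order error. The reflection also preserves volume, unlike the usual update $w\leftarrow x$.

**Related ideas.** The exponential switching rule is borrowed from the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). The volume argument below follows the time-reversal proofs of fluctuation identities (Jarzynski, 1997; Crooks, 1999). A temperature $1/\beta$ of order $\Delta/d$ appears in simulated annealing (Kalai and Vempala, 2006). The quantity (4) is an accuracy certificate in the sense of Nemirovski et al. (2010). Reusing a gradient across subproblems is the idea of CGS, and symmetric volume-preserving steps are standard in geometric integration (Hairer et al., 2006).

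### 3.2 Convergence of ReflectFW

The cost of a round can be bounded whether or not it succeeds.

**Lemma 2.** *A round makes $\mathcal O(N)$ FO calls. In expectation, it has at most $170n$ phases and makes $\mathcal O\big(n\ln(b(B+LD^2)/\Delta)\big)$ LMO calls.*

The accumulated discretization error is
$$\Xi=\int_{\rm dual}q\,dt-\int_{\rm primal}q\,d\tau,$$
where the integrals run from the start of the round. Call a round *good* if it passes the test in Step 2 and $\Xi\le\Delta$ throughout.

**Lemma 3.** *Under Assumptions 1–3, let $K\ge10^8(L+MD)$. Then a good round succeeds, and $f(z)-f^*\le4\Delta$ throughout it.*

A phase can raise $\Xi$ by $\xi/\beta$. Adding up these bounds would give order $n/\beta$, which is far too large. The next lemma shows that the total is governed by the dimension, and only logarithmically by the number of phases.

**Lemma 4.** *Under Assumptions 1 and 3, let $K\ge3L$ and $m\ge\min\{d,\dim\mathcal X+1\}$. Then a round that reaches Step 2 is good with probability at least $1/2$.*

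For $0<\epsilon\le LD^2$, let $G=\max_{x\in\mathcal X}\|\nabla f(x)\|$ and
$$\kappa=\sqrt{\frac{LD^2+MD^3}\epsilon},\qquad\iota=\ln\Big(2+\frac{d\,(LD^2+MD^3+GD)}\epsilon\Big).$$

**Theorem 1.** *Under Assumptions 1–3, ReflectFW with $m=d$ terminates almost surely. Its output is feasible and has error at most $\epsilon$. Moreover,*
$$\mathbb E[\#\mathrm{FO}]=\mathcal O(\kappa),\qquad\mathbb E[\#\mathrm{LMO}]=\mathcal O\big(\sqrt d\,\iota^{3/2}\kappa\big).$$

By Markov's inequality, the error after $k$ gradients is therefore $\mathcal O\big((LD^2+MD^3)/k^2\big)$ with probability at least $0.9$. For least squares and matrix completion, $M=0$, and this is the order of the NAG bound.

**The factor $\sqrt d$.** Suppose that a method outputs a convex combination of a starting vertex and LMO answers. Suppose also that, for every $\epsilon\le LD^2$, it finds an $\epsilon$-solution with at most $S\kappa$ expected LMO calls. Apply it to the example of Jaggi (2013) and Lan (2013): $f(x)=\|x\|^2$ on the simplex, with an LMO that returns vertices. Take $\epsilon=1/d$, so that $\kappa=2\sqrt d$. An $\epsilon$-solution has $\|x\|^2\le2/d$, and hence at least $d/2$ nonzero entries. Therefore $S\ge(d-2)/(4\sqrt d)$.

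This concerns bounds that hold for all $\epsilon$. It does not show that Theorem 1 is optimal at each fixed accuracy.

### 3.3 Acceleration with Sparse Solutions

Let $\mathcal X$ be a polytope. Let $F=\arg\min_{u\in\mathcal X}\langle\nabla f(x^*),u\rangle$ and $s=\dim F$. Let $\lambda>0$ be the minimum of $\langle\nabla f(x^*),u-x^*\rangle$ over the vertices $u\notin F$, with $\lambda=\infty$ if there are none.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\mathcal X$ is a polytope, and $s+2\le m\le d+2$. Start Step 2 of ReflectFW from $x_0\in\mathcal X$ and $\Delta$ with*
$$f(x_0)-f^*\le\Delta\le\min\Big\{LD^2,\frac{\lambda^2}{100LD^2}\Big\}.$$
*Then it returns a feasible $\epsilon$-solution almost surely, with*
$$\mathbb E[\#\mathrm{FO}]=\mathcal O(\kappa),\qquad\mathbb E[\#\mathrm{LMO}]=\mathcal O\big(\sqrt m\,\iota^{3/2}\kappa\big).$$

Plain FW reaches the required accuracy in $\mathcal O(1+(LD^2/\lambda)^2)$ iterations.

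**$\ell_1$ norm ball constraint.** If $\nabla f(x^*)\ne0$, then $s+1$ is the number of entries of $\nabla f(x^*)$ of largest magnitude. The accelerated rate of Li et al. (2020) requires $s=0$, that is, a solution with a single nonzero entry. Theorem 2 covers every $s$.

## 4 Conclusions

For convex objectives with Lipschitz gradient and Hessian, the $1/k^2$ rate in gradients is available on every compact convex set. It costs $\tilde{\mathcal O}(\sqrt d)$ linear subproblems per gradient and a constant number of vectors. The results are theoretical: the constants are large and unoptimized, and no numerical tests are reported. It remains open whether Assumption 2, the randomization, or the gradient queries outside $\mathcal X$ can be removed.

## References

- A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. *JASA*, 2018.
- G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.
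- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821, 2025.
- D. Garber, E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
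- G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- P. Lewis, G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 1979.
- B. Li, L. Wang, G. B. Giannakis, Z. Zhao. Enhancing parameter-free Frank Wolfe with an extra subproblem. arXiv:2012.05284, 2020.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- E. Peters, G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 2012.
- S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026a.
- S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026b.
- E. Wirth, J. Peña, S. Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.

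## Appendix A: Proofs for Sections 3.1 and 3.2

Consider a round that passes Step 2. The difference $x-z$ equals $\exp(-\tau)(D/Q)\zeta_1$, and initially $E\le10^{-3}\Delta$. Until the round ends, we therefore have $z\in\mathcal X$ and
$$\|x-z\|\le10^{-3}D\Delta/B,\qquad\|e\|^2+\|a\|^2\le r^2,\qquad\|x-u\|\le2D\ \ (u\in\mathcal X),\qquad\|w-x_0\|\le3D.\tag5$$
The initial perturbation of $p$ has norm at most $10^{-3}\Delta/D$. We also use
$$c^2\le\tfrac13,\qquad0\le dc/d\theta\le2,\qquad t_0\le\tfrac15,\qquad N\le2\cdot10^4D/r,\qquad Q\ge9\cdot10^4.$$

### A.1 Proof of Lemma 1

In a primal phase, $de=dx$ and $da=-c\,dx$. Hence $dU=\langle\nabla f(w)+Ke-Kca,dx\rangle$, which is part 1. Also $d\Pi=\theta\,dx-\sqrt{1-\theta^2}\,c\,dx=0$.

A reflection sends $(e,\theta)=(e,\frac12)$ to $(-e,-\frac12)$, so it preserves $\Pi$ and $E$. Within a block, $d\Pi/dt=N(e-ca)$. Cauchy–Schwarz and (5) give $\|\Pi\|\le r$. This proves part 2.

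By Taylor's formula,
$$U=f(x)+E-\int_0^1\sigma\,\langle e,\nabla^2f(x-\sigma e)\,e\rangle\,d\sigma.\tag6$$
Replacing $e$ by $-e$ changes the integral by at most $\int_0^12\sigma^2M\|e\|^3d\sigma\le\frac23Mr^3$. ∎

### A.2 Proof of Lemma 2

The FO is called at $x_0$ and twice per block, which gives $\mathcal O(N)$ calls.

**Number of phases.** A primal phase almost surely starts with $q>0$. During it, $dg=K(1+c^2)\,dx$, so
$$dq/d\tau=-K(1+c^2)\|x-v\|^2-q-\Delta/10.$$
When $q\le0$, this is at least $-6KD^2$. Thus $q_-\le6KD^2\sigma$ after time $\sigma$ in the phase. Over a time $1/n$,
$$\beta\int q_-\,d\tau\le\frac{3\beta KD^2}{n^2}=\frac{24\,bD^2}{r^2n^2}\le\frac12.$$
So a primal phase with $\xi>1/2$ either lasts at least $1/n$ or is the last one. Since $\tau\le40$, there are at most $40n+1$ such phases. Each phase has $\xi>1/2$ with conditional probability above $1/2$. The expected number of primal phases is therefore at most $80n+2$, and that of all phases is at most $170n$.

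**Near monotonicity.** Let $t<t'$ lie in the same dual phase and the same block. Let $\bar g$ be the average of $g$ on $[t,t']$. Since $p(t')-p(t)=(t'-t)\bar g$, optimality of the two LMO answers gives
$$\langle\bar g,x-v(p(t))\rangle\le\langle\bar g,x-v(p(t'))\rangle.$$
Because $\|dg/dt\|\le2KNr$, both $g(t)$ and $g(t')$ are within $KNr(t'-t)$ of $\bar g$. Moreover, $4\beta KNrD=32bND/r\le n^2$. It follows that
$$\beta q(t)\le\beta q(t')+n^2(t'-t).\tag7$$

**Simulating a dual phase.** The switch is the first arrival of a Poisson process with intensity $\beta q_+$. Within a block, $p(t)$ is explicit by Lemma 1, so one evaluation of $q$ costs one LMO call.

Cut each dual phase at the multiples of $1/n$, which include the block ends. This gives $\mathcal O(n)$ segments in expectation. At a block end, evaluate $q$ before reflecting. On a segment ending at $t_{\rm end}$, start with $h=1/n$. Repeat the following pass until a switch occurs or $t=t_{\rm end}$.

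- Let $t'=\min\{t+h,t_{\rm end}\}$. If $\beta q(t')>3/h$, halve $h$.
- Otherwise, advance $t$ by an exponential time of rate $4/h$, stopping at $t'$ if it is reached. If $t<t'$, switch with probability $\beta q_+(t)\,h/4$.

In the second case, (7) gives $\beta q\le3/h+n^2h\le4/h$ on $[t,t']$. This is therefore exact Poisson thinning (Lewis and Shedler, 1979).

We claim that each value of $h$ is used for $\mathcal O(1)$ passes in expectation. A pass that neither halves $h$ nor switches advances $t$, and each non-halving pass reaches $t'$ with probability at least $e^{-4}$. This settles $h=1/n$.

A smaller $h$ is entered only if $\beta q(t^*)>3/(2h)$ for some $t^*\le t+2h$. It takes $\mathcal O(1)$ expected passes to reach $t^*$, unless the use of this $h$ ends first. On the rest of the segment, (7) gives $\beta q\ge3/(2h)-n\ge1/h$. From then on, each pass halves $h$, switches, or finishes the segment with probability at least $(1-e^{-4})/4$. This proves the claim.

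Finally, (2) and (5) give $|q|\le6(B+LD^2)$. Hence $h$ takes $\mathcal O(\ln(b(B+LD^2)/\Delta))$ values per segment. ∎

### A.3 Proof of Lemma 3

Define the model gap and its counterpart with true gradients:
$$\Gamma(t)=\max_{u\in\mathcal X}\Big\{\langle p(0),x_0-u\rangle+\int_0^t\langle g,x-u\rangle\,dt'\Big\},$$
$$\hat\Gamma(t)=\max_{u\in\mathcal X}\Big\{t_0\langle\nabla f(x_0),x_0-u\rangle+\int_0^t\langle\nabla f(w),z-u\rangle\,dt'\Big\}.$$
The first maximum is attained at $v(p(t))$. Thus $\Gamma$ is Lipschitz, with $d\Gamma/dt=q+\Delta/10$ almost everywhere. By Lemma 1, $dU/d\tau=-q-\Delta/10$ in primal phases. Let $R$ be the total change of $U$ at reflections. Then, at all times,
$$U+\frac{\Delta\tau}{10}+\Gamma=U(0)+\Gamma(0)+R+\frac{\Delta t}{10}+\Xi.\tag8$$
We bound each term.

*The model value.* Gradients within distance $3D$ of $x_0$ have norm at most $B/D$. By (5) and the choice of $K$,
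$$|f(x)-f(z)|\le10^{-3}\Delta,\qquad L\|e\|^2\le10^{-6}\Delta,\qquad L\|z-w\|^2\le10^{-6}\Delta.\tag9$$
With (6), this yields $U(0)\le f^*+1.002\Delta$ and $U\ge f(z)+E-0.002\Delta$.

*Reflections.* By Lemma 1,
$$|R|\le10N\cdot\tfrac23Mr^3\le\tfrac{32}3\cdot10^5\,MD\Delta/K\le0.011\Delta.$$

*The gaps.* First, $\Gamma(0)\le t_0\gamma_0+0.001\Delta=0.101\Delta$. Next, $\Pi$ is constant when $x$ moves, and $\|dx\|\le2D\,d\tau$. Integration by parts gives, for $u\in\mathcal X$,
$$\Big|\int_0^t\Big\langle\frac{d\Pi}{dt'},x-u\Big\rangle dt'\Big|=\Big|\big[\langle\Pi,x-u\rangle\big]_{\rm start}^{\rm now}-\int\langle\Pi,dx\rangle\Big|\le4rD+80rD.$$
After multiplication by $K/N$, this is at most $672\Delta D/(rN)\le0.068\Delta$. Replacing $x$ by $z$ in the remaining integral costs at most $0.01\Delta$. The perturbation of $p(0)$ costs at most $0.001\Delta$. Hence $|\Gamma-\hat\Gamma|\le0.08\Delta$.

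Substituting these bounds in (8), and using $t\le10$, gives
$$f(z)-f^*+E+\frac{\Delta\tau}{10}+\hat\Gamma\le\Xi+2.2\Delta\le3.2\Delta.\tag{10}$$
Convexity and smoothness give
$$\langle\nabla f(w),z-x^*\rangle\ge f(z)-f^*-\tfrac L2\|z-w\|^2.$$
Taking $u=x^*$ and using (9), we get $\hat\Gamma\ge-10^{-5}\Delta$. Therefore each of $f(z)-f^*$, $E$, $\Delta\tau/10$ and $\hat\Gamma$ is at most $3.3\Delta$.

These bounds hold up to and including the moment at which the round ends, so it cannot abort. By Lemma 2 it has finitely many phases almost surely, so it reaches $t=10$. Then (4) and (9) give
$$(t_0+10)\gamma=\hat\Gamma(10)+\frac1N\sum_j\langle\nabla f(\bar z_j)-\nabla f(w_j),\bar z_j-w_j\rangle\le3.4\Delta.$$
Thus $\gamma\le\Delta/2$. ∎

### A.4 Proof of Lemma 4

We first prove an inequality for a single phase.

**Lemma 5.** *Let $(\Phi_\sigma)_{\sigma\in\mathbb R}$ be a measurable flow of bijections of a Euclidean space, where $\Phi_\sigma$ multiplies volume by $\exp(-\nu\sigma)$. Let $q$ be measurable and locally integrable along orbits. From a point $y$, let $T$ be the first arrival of a Poisson process with intensity $\beta q_+(\Phi_\sigma y)$. Then, for every measurable $h\ge0$,*
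$$\int q_-(y)\,\mathbb E_y\Big[\exp\Big(\beta\int_0^Tq(\Phi_\sigma y)\,d\sigma-\nu T\Big)h(\Phi_Ty);\,T<\infty\Big]dy\le\int q_+(y')h(y')\,dy'.$$

*Proof.* The density of $T$ is $\beta q_+(\Phi_Ty)\exp(-\beta\int_0^Tq_+)$. Since $q=q_+-q_-$, the left side equals
$$\int_0^\infty\!\!\int q_-(y)\exp\Big(-\beta\int_0^Tq_-(\Phi_\sigma y)\,d\sigma-\nu T\Big)\,\beta\,(q_+h)(\Phi_Ty)\,dy\,dT.$$
Substitute $y'=\Phi_Ty$, which absorbs the factor $\exp(-\nu T)$. The result is
$$\int(q_+h)(y')\int_0^\infty\beta q_-(\Phi_{-T}y')\exp\Big(-\beta\int_0^Tq_-(\Phi_{-\sigma}y')\,d\sigma\Big)dT\,dy'.$$
The inner integral is at most one. ∎

**The relevant coordinates.** Let $V_0=\operatorname{span}(\mathcal X-x_0)$. If $V_0=\mathbb R^d$, put $V=V_0$. Otherwise, condition on the direction of the component of $\zeta_1$ orthogonal to $V_0$, and let $V$ be spanned by $V_0$ and this direction. Condition also on the components of $\zeta_2,\zeta_3,\zeta_4$ orthogonal to $V$. In both cases $\nu:=\dim V\le m$.

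At all times $x-x_0\in V$. The components of $w-x_0$ and $a$ orthogonal to $V$ are now known functions of $t$: the first changes sign at each reflection, and the second is constant. The component of $p$ orthogonal to $V$ affects neither $v(p)$ nor $q$. With $P$ the projection onto $V$, the round is therefore described by
$$y=(x-x_0,\ P(w-x_0),\ Pa,\ Pp,\ t)\in V^4\times\mathbb R.$$

Each remaining coordinate of the $\zeta_i$ has a Gaussian or a chi density, and both are bounded by one. So the initial density on $V^4$ is at most
$$\rho=(Q/D)^{3\nu}(DQ/B)^\nu.$$

**The two flows.** Ignore the stopping rules for the moment. The dual flow is composed of shears in $p$, a translation in $t$, and reflections in $w$. It therefore preserves volume. The primal flow contracts $x$ at unit rate and shears $a$. It therefore multiplies volume by $\exp(-\nu\sigma)$ in time $\sigma$.

Let $y_k,\Xi_k,\tau_k$ be the values at the $k$th switch. We claim that, for every measurable $h\ge0$,
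$$\mathbb E\big[\exp(\beta\Xi_k-\nu\tau_k)\,h(y_k);\ \text{switch }k\text{ occurs}\big]\le\rho\beta\int q_\pm h\,dy,\tag{11}$$
with $q_+$ for odd $k$ and $q_-$ for even $k$.

For $k=1$, the density of the switching time, multiplied by $\exp(\beta\Xi_1)$, equals $\beta q_+\exp(-\beta\int q_-)\le\beta q_+$. The map from the initial vectors and the switching time to $y_1$ preserves volume. This gives (11) for $k=1$. Induction on $k$ uses Lemma 5, applied with $q$ and no contraction in dual phases, and with $-q$ and contraction rate $\nu$ in primal phases.

**The probability bound.** Since $K\ge3L$, while the round is running we have
$$\|g\|\le3B/D,\qquad|q|\le7B,\qquad\|p\|\le40B/D,\qquad\tau\le40.$$
Together with (5), this confines $y$ to a box $\mathcal R$ with
$$\rho\operatorname{vol}(\mathcal R)\le10\,(4\cdot6\cdot2\cdot80\,Q^4)^\nu\le10\,Q^{5\nu}.$$
Apply (11) with $h$ the indicator of $\mathcal R\cap\{|q|\le7B\}$. The probability that switch $k$ occurs during the round with $\Xi_k>\Delta/2$ is at most
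$$70\beta B\,Q^{5\nu}\exp(40\nu-b/2)\le bQ^{9m+1}\exp(-b/2),$$
where we used $\exp(40)\le Q^4$. This bound does not depend on the conditioning, so it also holds unconditionally.

Within a phase, $\Xi$ rises by at most $\xi/\beta$. A round can thus fail to be good only in the following three ways.

- Some $\|\zeta_i\|$ exceeds $10\sqrt d$. This has probability at most $0.04$.
- There are more than $2000n$ phases. By Lemma 2, this has probability at most $0.085$.
- One of the first $2000n$ phases has $\xi>b/2$, or ends in a switch with $\Xi>\Delta/2$.

Since $n\le bQ$, $b^2\exp(-b/4)\le9$ and $b=60m\ln Q$, the third event has probability at most
$$2000n\,(bQ^{9m+1}+1)\exp(-b/2)\le b^2Q^{9m+3}\exp(-b/2)\le9Q^{-3}.$$
The three probabilities sum to less than $1/2$. ∎

**Tie-breaking.** In a dual phase, $q=d\Gamma/dt-\Delta/10$ almost everywhere, whichever minimizers the LMO returns. Inequality (7) also holds for every choice. By (11), $Pp$ has a density at each switch, so the minimizer used in the next primal phase is almost surely unique. The law of a round is therefore independent of the tie-breaking rule.

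### A.5 Proof of Theorem 1

**Correctness.** The point $\bar x$ is a convex combination of feasible points. By convexity,
$$f(\bar z_j)-f^*\le\langle\nabla f(\bar z_j),\bar z_j-w_j\rangle+\langle\nabla f(w_j),w_j-x^*\rangle.$$
Jensen's inequality and the choice $u=x^*$ in (4) give $f(\bar x)-f^*\le\gamma$. Likewise, $f(x_0)-f^*\le\gamma_0$. Hence Algorithm 2 always maintains $f(x_0)-f^*\le\Delta$.

Initially $\Delta\le LD^2$. Indeed, $x_0=v(\nabla f(y))$ implies $\langle\nabla f(x_0),x_0-u\rangle\le\langle\nabla f(x_0)-\nabla f(y),x_0-u\rangle$ for all $u\in\mathcal X$.

**Cost.** Fix a stage with $\Delta>\epsilon$, and let $\kappa_\Delta=\sqrt{(LD^2+MD^3)/\Delta}$. Let $i^*$ be the first trial with $K\ge10^8(L+MD)$. The first trial has $K\le8L$, so trial $i^*$ has $N=\mathcal O(\kappa_\Delta)$.

The value of $N$ grows geometrically with the trial index. By Lemma 2, the trials up to $i^*$ together cost $\mathcal O(\kappa_\Delta)$ FO calls and $\mathcal O(\sqrt m\,\iota^{3/2}\kappa_\Delta)$ expected LMO calls.

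By Lemmas 3 and 4, trial $i^*+l$ is reached with probability at most $2^{-l}$. It has $N=\mathcal O(2^{l/2}\kappa_\Delta)$ and $\ln Q=\mathcal O(\iota+l)$. Its cost is therefore $\mathcal O(2^{l/2}\kappa_\Delta)$ FO calls and $\mathcal O(2^{l/2}\sqrt m\,(\iota+l)^{3/2}\kappa_\Delta)$ expected LMO calls. Weighted by $2^{-l}$, these sum to the same orders as the earlier trials.

Finally, $\Delta$ halves from stage to stage, so $\sum\kappa_\Delta=\mathcal O(\kappa)$. Taking $m=d$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

In view of Appendix A.5, it suffices to show that every round with $K\ge10^8(L+MD)$ that reaches Step 2 succeeds with probability at least $1/2$.

Let $\omega=\sqrt{\Delta LD^2}$, so that $\Delta\le\omega\le\lambda/10$. By Theorem 2.1.5 of Nesterov (2004) and the optimality of $x^*$, every $y\in\mathcal X$ satisfies
$$\|\nabla f(y)-\nabla f(x^*)\|^2\le2L\,(f(y)-f^*).$$
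Consequently, if $f(y)-f^*\le4\Delta$, then
$$\langle\nabla f(y),u-x^*\rangle\ge\lambda-3\omega\ge7\omega\qquad\text{for every vertex }u\notin F.\tag{12}$$
The same gradient bound gives
$$\gamma_0\le\langle\nabla f(x^*),x_0-x^*\rangle+\sqrt2\,\omega\le\Delta+\sqrt2\,\omega\le3\omega.$$
Hence $t_0\ge\Delta/(30\omega)$.

Let $\mathcal Y=\operatorname{conv}(F\cup\{x_0\})$. This set contains $x^*$ and has dimension at most $s+1$. Run the round on $\mathcal Y$ with the same parameters and the same variables $\zeta_i$ and $\xi$. By (12), $\gamma_0$ is unchanged. By Lemma 4, this run is good with probability at least $1/2$. In that event, Lemma 3 shows that it succeeds, with $f(z)-f^*\le4\Delta$ throughout.

We show that a good run on $\mathcal Y$ is also the run on $\mathcal X$. By (9),
$$D\|\nabla f(w)-\nabla f(z)\|\le10^{-3}\omega.$$
So (12) gives $\langle\nabla f(w),u-x^*\rangle>0$ for every vertex $u\notin F$. By Lemma 1,
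$$p=t_0\nabla f(x_0)+\int_0^t\nabla f(w)\,dt'+\frac KN\big(\Pi-\Pi(0)\big)+\frac B{DQ}\zeta_4.$$
The last two terms have total norm at most $2Kr/N+0.001\Delta/D\le0.003\Delta/D$. Therefore
$$\langle p,u-x^*\rangle\ge7\omega t_0-0.003\Delta>0\qquad\text{for every vertex }u\notin F.$$

Every minimizer of $\langle p,\cdot\rangle$ over $\mathcal X$ thus lies in $F\subset\mathcal Y$. The same holds for the linear subproblem in (4). The two runs coincide and return the same certificate, so the run on $\mathcal X$ succeeds. ∎
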